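\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{asump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\begin{document}
\title{Exceptional multipliers for the U-Lagrangian of a prox-regular function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The U-Lagrangian of a finite convex function has a Hessian almost everywhere, whichever multiplier is used. We determine how much of this survives for the localized U-Lagrangian of Liu, Eberhard and Luo, under their standing prox-regularity assumptions but without their Lipschitz condition on the minimizers. Let $p=\dim\V$. For almost every multiplier, a Hessian exists almost everywhere near the origin. For $\max\{1,4/(p+2)\}<s\le2$, a linear expansion with error $O(\nm{d}^s)$ exists almost everywhere near the origin, except for a set of multipliers of Hausdorff dimension at most $p+2-4/s$. We construct functions that attain this bound for every such $s$ and all positive dimensions of $\U$ and $\V$. When $p=1$, the exponent $4/3$ holds for every multiplier and cannot be increased. When $p\ge2$, there is an example in which every exponent above $1$ fails almost everywhere near the origin.
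\end{abstract}
\textbf{Keywords} UV-decomposition, U-Lagrangian, prox-regular functions, Alexandrov's theorem, Hausdorff dimension

\section{Introduction}
The U-Lagrangian was introduced in \cite{LOS} to give a nonsmooth convex function a second-order theory. One splits $\R^n$ into the subspace $\V$ parallel to the subdifferential at a point and its orthogonal complement $\U$, tilts the function by a multiplier in $\V$, and minimizes over $\V$. The curvature of the resulting function on $\U$ is what the Newton steps of UV algorithms exploit \cite{MS}. This function is convex, so by Alexandrov's theorem it has a Hessian almost everywhere. For prox-regular functions, Hare and Poliquin \cite{HP} add a quadratic term before minimizing, while Liu, Eberhard and Luo \cite{LEL} minimize over a small ball. The latter authors show that their U-Lagrangian is strictly differentiable at the origin. They also show that it is prox-regular there if the minimizers depend on $u$ in a Lipschitz way, and then Alexandrov's theorem applies again. Later second-order results likewise rest on additional structure, such as tilt stability \cite{ELL} or partial smoothness \cite{Liu}. Outside UV theory, Ross and Witt Nystr\"om \cite{RWN} treat partial minimization of semiconvex functions that are strongly convex in the minimized variable. The regularity of shadows is studied in \cite{Kis,Anc}, and Yomdin \cite{Yom} shows that the number of parameters restricts which functions are suprema of smooth families. Generic tilts are known to remove first-order degeneracy \cite{DL}. We know of no earlier result that determines how smooth the U-Lagrangian is near the origin under prox-regularity alone.

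In this paper we answer that question under the standing assumptions of \cite{LEL} (Assumption \ref{as} below). The answer depends on the multiplier and on $p=\dim\V$, but not on $\dim\U$. Let $E_s$ be the set of multipliers for which it is not true that the U-Lagrangian has a linear expansion with error $O(\nm d^s)$ at almost every point near the origin. Put
\[
\sigma(s):=p+2-\frac4s,\qquad s_*:=\max\Big\{1,\frac4{p+2}\Big\}.
\]
We prove that $\dim_HE_s\le\sigma(s)$ for $s_*<s\le2$ (Theorem \ref{th:dim}). Almost every multiplier gives a Hessian almost everywhere near the origin (Theorem \ref{th:ae}), and $E_{4/3}$ is empty when $p=1$ (Theorem \ref{th:43}). Our main construction (Theorem \ref{th:sharp}) shows that the dimension bound is attained for each $s\in(s_*,2]$. It also gives a function for which all exponents above $s_*$ fail at almost every point near the origin, for a nonempty set of multipliers of dimension $\max\{0,p-2\}$. Each example is a finite convex function minus $\frac14\nm v^2$, and the base point is a local minimizer with quadratic growth.

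The upper bound comes from one observation. Up to a fixed quadratic and an error of order $r^2$, the U-Lagrangian is a minimum of about $r^{-p}$ convex functions, and at a given point each of them is active only for multipliers in a cube of side $r$. We combine this with several classical ideas: Toland's duality \cite{Tol}, the sliding of paraboloids (see \cite{Sav}), and Mignot's use of the Minty parametrization \cite{Mig}. The counting argument for $p=1$ is related to the gap sums for critical values in \cite{BN}. The digit coding in the examples is in the tradition of the counterexamples of Whitney and Kaufman \cite{Whi,Kau}.

Our notation follows \cite{RW}. The limiting subdifferential is $\partial f$ and the convex conjugate is $f^*$. The closed ball is $B(x,r)$, or $B_\V(x,r)$ in the subspace $\V$. We write $|S|$ for Lebesgue measure, $\dim_H$ for Hausdorff dimension, $e_i$ for the coordinate vectors, and $Q:=[-1,1]^m$. The letter $C$ denotes constants that may change from line to line.

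\section{Preliminaries}
This section fixes the notions of smoothness and collects the tools for measuring them. We use the theorems of Rademacher and Alexandrov and the area formula without further comment; see \cite{EG}.

\begin{definition}
A proper l.s.c.\ function $f$ is prox-regular at $\bar x$ for $\bar g\in\partial f(\bar x)$ with constants $\bar\epsilon$ and $\rho$ if
\begin{equation}\label{prox}
f(x')\ge f(x)+\ip{y,x'-x}-\tfrac\rho2\nm{x'-x}^2\quad\text{for all }x'\in B(\bar x,\bar\epsilon)
\end{equation}
whenever $y\in\partial f(x)$, $\nm{y-\bar g}<\bar\epsilon$, $\nm{x-\bar x}<\bar\epsilon$ and $f(x)<f(\bar x)+\bar\epsilon$.
\end{definition}

\begin{definition}
Let $1<s\le2$ and let $\varphi$ be finite near $u\in\R^m$. We say that $\varphi$ has an \emph{expansion of order $s$} at $u$ if $\varphi(u+d)=\varphi(u)+\ip{\xi,d}+O(\nm d^s)$ for some $\xi$. It has a \emph{Hessian} at $u$ if the error term is $\frac12\ip{Ad,d}+o(\nm d^2)$ for some matrix $A$. We put
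\begin{align*}
\beta_\varphi(u,h)&:=\inf_{l\text{ affine}}\ \sup_{B(u,h)}|\varphi-l|,\\
\Delta_h\varphi(u)&:=\sum_{i=1}^m\big[\varphi(u+he_i)+\varphi(u-he_i)-2\varphi(u)\big].
\end{align*}
\end{definition}

\begin{lemma}\label{lem:basic}
(i) The function $\varphi$ has an expansion of order $s$ at $u$ if and only if $\beta_\varphi(u,h)=O(h^s)$ along a geometric sequence $h\to0$.

(ii) If $\varphi$ is convex on $B(u,h)$, $\xi\in\partial\varphi(u)$ and $\nm d\le h/\sqrt m$, then
$0\le\varphi(u+d)-\varphi(u)-\ip{\xi,d}\le\Delta_h\varphi(u)$.

(iii) If $\varphi$ is $1$-Lipschitz on $\R^m$, then $\int_Q\Delta_h\varphi\le m2^mh^2$.
\end{lemma}
\begin{proof}
(i) Necessity is clear. Conversely, take affine approximations with error $O(h^s)$. Their values at $u$ are $\varphi(u)+O(h^s)$, and the gradients of consecutive ones differ by $O(h^{s-1})$. Since $s>1$, the gradients converge at the rate $O(h^{s-1})$, which gives the expansion.

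(ii) The middle expression is convex and nonnegative in $d$. Its values at the points $\pm he_i$ add up to $\Delta_h\varphi(u)$, and the convex hull of these points contains $B(0,h/\sqrt m)$.

(iii) In one variable the integral equals
$\int_0^h[\varphi(1+t)-\varphi(1+t-h)]\,dt-\int_0^h[\varphi(-1+t)-\varphi(-1+t-h)]\,dt\le2h^2$. Apply Fubini's theorem.
\end{proof}

The following facts are Theorem 8.8 of \cite{Mat}, and Product formula 7.2 and Example 4.6 of \cite{Fal}.

\begin{proposition}\label{pr:dim}
(i) If $Z\subset\R^p$ is Borel and $0<\sigma<\dim_HZ$, then $Z$ carries a probability measure $\mu$ with $\mu(S)\le C(\diam S)^\sigma$ for all Borel sets $S$.

(ii) For compact sets, $\dim_H(Z\times Z')\ge\dim_HZ+\dim_HZ'$.

(iii) Let $I_1\supset I_2\supset\cdots$ be nonempty finite unions of disjoint compact intervals. Suppose every interval of $I_{k-1}$ contains at least $n_k\ge2$ intervals of $I_k$, separated by gaps of length at least $\gamma_k$, where $\gamma_k>0$ decreases. Then
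\[
\dim_H\bigcap_kI_k\ge\liminf_{k\to\infty}\frac{\log(n_2\cdots n_k)}{-\log(n_{k+1}\gamma_{k+1})}.
\]
\end{proposition}

\section{U-Lagrangian}
We recall the setting of \cite{LEL} and then express the U-Lagrangian through a convex--concave function. The following assumption is contained in Assumptions 1 and 2 of \cite{LEL}.

\begin{asump}\label{as}
The function $f$ is proper and l.s.c.\ on $\R^n$, and $\partial f(\bar x)\neq\emptyset$. It is prox-regular at $\bar x$ for every $\bar g\in\partial f(\bar x)$ with the same constants $\bar\epsilon$ and $\rho$. Moreover $0<\rho<2$ and $0<\epsilon<\bar\epsilon$.
\end{asump}

Let $\V$ be the span of $\partial f(\bar x)-\partial f(\bar x)$ and let $\U:=\V^\perp$. We choose orthonormal coordinates in which $\U=\R^m$ and $\V=\R^p$, and we assume $m,p\ge1$.

\begin{definition}
A \emph{multiplier} is the $\V$-component $g$ of a vector $\bar g$ with $\bar g+B_\V(0,\epsilon)\subset\partial f(\bar x)$. The corresponding \emph{U-Lagrangian} is
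\[
L_\epsilon(u;g):=\inf_{v\in B_\V(0,\epsilon)}\{f(\bar x+u+v)-\ip{g,v}\},\qquad u\in\U.
\]
The multiplier $g$ belongs to $E_s$ if every neighborhood of $0\in\U$ contains a set of positive measure of points at which $L_\epsilon(\cdot\,;g)$ has no expansion of order $s$.
\end{definition}

Since $\partial f(\bar x)$ is closed, these are the multipliers allowed in \cite{LEL}, where the open ball is used. To work near a given multiplier, we translate $\bar x$ to $0$ and subtract $f(\bar x)+\ip{\bar g,\cdot-\bar x}$ from $f$. This moves the given multiplier to $0$ and changes each U-Lagrangian by an affine function. We then have
\begin{equation}\label{norm}
\bar x=0,\qquad f(0)=0,\qquad B_\V(0,\epsilon)\subset\partial f(0)\subset\V.
\end{equation}
Inequality \eqref{prox} still holds at $x=0$ for all $y\in\partial f(0)$. It also holds whenever $x$, $y\in\partial f(x)$ and $\max\{f(x),0\}$ are small.

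\begin{lemma}\label{lem:red}
Suppose Assumption \ref{as} holds and $f$ has been normalized as in \eqref{norm}. There are a convex $1$-Lipschitz function $F$ on $\R^n$, a ball $D=B_\V(0,\eta/2)$ with $0<\eta\le1$, and $\delta\in(0,1)$ with the following property. If $\nm u,\nm g<\delta$, then all minimizers in
\begin{equation}\label{M}
M(u,g):=\min_{v\in D}\{F(u,v)-\nm v^2-\ip{g,v}\}
\end{equation}
lie in the interior of $D$, and $L_\epsilon(u;g)=M(u,g)-\nm u^2$.
\end{lemma}
\begin{proof}
Put $c:=1-\rho/2>0$. Maximizing \eqref{prox} at $x=0$ over $y\in B_\V(0,\epsilon)$ gives
\begin{equation}\label{growth}
f(u,v)\ge\epsilon\nm v-\tfrac\rho2(\nm u^2+\nm v^2)\quad\text{on }B(0,\bar\epsilon).
\end{equation}
Let $\phi$ equal $f+\nm\cdot^2$ on $B(0,\bar\epsilon)$ and $+\infty$ elsewhere, so that $\phi\ge c\nm\cdot^2$. A minimizer $x$ of $\phi-\ip{y,\cdot}$ exists, and it satisfies $\nm x\le\nm y/c$ and $f(x)\le\nm y^2/c$. Hence there is $\eta\in(0,\min\{1,\epsilon\}]$ such that, for $\nm y\le\eta$, we have $y-2x\in\partial f(x)$ and \eqref{prox} applies to this subgradient. It reads
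\[
\phi(x')\ge\phi(x)+\ip{y,x'-x}+c\nm{x'-x}^2\quad\text{for all }x'.
\]
Thus $\phi^*$ is differentiable at $y$, with gradient $x$.

Define $F(x):=\max_{\nm y\le\eta}\{\ip{y,x}-\phi^*(y)\}$. This function is convex and $\eta$-Lipschitz, $F\le\phi$, and $\partial F(x)$ is the set of maximizers. If some $y\in\partial F(x)$ has $\nm y<\eta$, then $x=\nabla\phi^*(y)$ and so $F(x)=\phi(x)$. We have $\phi^*\ge0$. Equality $\phi^*(y)=0$ forces $y\in\partial f(0)\subset\V$, and by \eqref{growth} it holds on $B_\V(0,\eta)$. Therefore $F(0)=0$, $\partial F(0)=B_\V(0,\eta)$ and $F(u,v)\ge\eta\nm v$.

Now let $(u,g)\to0$, and let $v$ be any minimizer in \eqref{M}. From
\[
(\eta/2-\nm g)\nm v\le M(u,g)\le F(u,0)\le\eta\nm u
\]
we get $v\to0$ and $M(u,g)\to0$. In particular $v$ is interior, so $(\xi,g+2v)\in\partial F(u,v)$ for some $\xi\in\U$. Outer semicontinuity of $\partial F$ gives $\xi\to0$. Hence $F(u,v)=\phi(u,v)$ for small $(u,g)$. Together with $F\le\phi$ this yields
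\[
M(u,g)-\nm u^2=\min_{v'\in D}\{f(u,v')-\ip{g,v'}\}.
\]
For $\eta/2\le\nm{v'}\le\epsilon$, \eqref{growth} bounds the expression in braces below by $(c\epsilon-\nm g)\eta/2-\nm u^2$, which tends to a positive limit. Such $v'$ therefore do not affect the minimum.
\end{proof}

We keep $F$, $D$, $\delta$ and $M$ through the next section, and define
\[
H(u,w):=\min_{v\in D}\{F(u,v)-\ip{w,v}\},\qquad K(u,w,g):=H(u,w)+\tfrac14\nm{w-g}^2.
\]
The function $H$ is a version of the quadratic sub-Lagrangian of \cite{HP}. It is convex and $1$-Lipschitz in $u$, and concave and $\frac12$-Lipschitz in $w$. The identity
$-\ip{w,v}+\frac14\nm{w-g}^2=-\nm v^2-\ip{g,v}+\frac14\nm{w-g-2v}^2$
shows that, for every $w$ and every minimizer $v$ in \eqref{M},
\begin{equation}\label{dual}
M(u,g)\le K(u,w,g)\le M(u,g)+\tfrac14\nm{w-g-2v}^2.
\end{equation}
In particular $M(u,g)=\min_wK(u,w,g)$.

\section{Exceptional multipliers}
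We first estimate, at a single scale, how often $M$ is far from being affine in $u$.

\begin{proposition}\label{pr:main}
Let $0<\sigma\le p$, and let $\mu$ be a probability measure on $B_\V(0,1)$ with $\mu(S)\le C_0(\diam S)^\sigma$ for all Borel sets $S$. For $0<h\le r\le1$,
\[
\int\big|\{u\in Q:\beta_{M(\cdot,g)}(u,h/\sqrt m)>(p+1)r^2\}\big|\,d\mu(g)\le Ch^2r^{\sigma-p-2},
\]
where $C$ depends only on $m$, $p$ and $C_0$.
\end{proposition}
\begin{proof}
Put $\lambda:=h^2/r^2\le1$ and $M_r(u,g):=\min_{w\in r\Z^p}K(u,w,g)$. By \eqref{dual} we have $0\le M_r-M\le pr^2/16$. Order the lattice $r\Z^p$, and let $A_w$ be the Borel set of pairs $(u,g)\in\R^m\times B_\V(0,1)$ for which $w$ is the first minimizer. Write $A_w^g:=\{u:(u,g)\in A_w\}$.

If $(u,g)\in A_w$, comparison of $w$ with $w\pm re_i$ gives
\[
\tfrac2r\big[H(u,w)-H(u,w-re_i)\big]-\tfrac r2\le g_i-w_i\le\tfrac2r\big[H(u,w+re_i)-H(u,w)\big]+\tfrac r2.
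\]
Hence $|w_i|\le3$, so at most $(7/r)^p$ of the sets $A_w$ are nonempty. By concavity of $H(u,\cdot)$, the upper bound exceeds the lower bound by at most $r$. So for fixed $u$ and $w$, the vector $g$ is confined to a cube of side $r$. If $\nu_w$ are any measures on $\R^m$ of mass at most $C\lambda$ each, Fubini's theorem therefore gives
\begin{equation}\label{avg}
\int\sum_w\nu_w(A_w^g)\,d\mu(g)\le C\lambda r^{\sigma-p}.
\end{equation}
We apply this twice.

First let $\nu_w$ be Lebesgue measure restricted to $Y_w:=\{u\in Q:\Delta_hH(\cdot,w)(u)>r^2\}$. Since $\Delta_hH(\cdot,w)\ge0$, Lemma \ref{lem:basic}(iii) gives $|Y_w|\le C\lambda$. Thus the set $Y^g:=\bigcup_w(Y_w\cap A_w^g)$ satisfies $\int|Y^g|\,d\mu\le C\lambda r^{\sigma-p}$.

Next let $J_w$ be the proximal mapping of $\lambda H(\cdot,w)$. It is nonexpansive and onto, and it moves each point by at most $\lambda$. Let $Q':=[-1-\lambda,1+\lambda]^m$. A nonexpansive mapping does not increase volume, so
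\[
\nu_w(S):=|J_w^{-1}(S\cap Q')|-|S\cap Q'|
\]
is a nonnegative measure. Its mass is at most $(2+4\lambda)^m-(2+2\lambda)^m\le C\lambda$.

Let $\Gamma^g$ be the compact set of points $u$ that minimize $M_r(\cdot,g)+\frac1{2\lambda}\nm{\cdot-y}^2$ over $\R^m$ for some $y\in Q$. If such a minimizer lies in $A_w^g$, then $u=J_w(y)$, because $K(\cdot,w,g)\ge M_r(\cdot,g)$ with equality at $u$. Hence $\Gamma^g\subset Q'$ and $Q\subset\bigcup_wJ_w^{-1}(\Gamma^g\cap A_w^g)$. The sets $A_w^g$ are disjoint, so $|Q|\le|\Gamma^g|+\sum_w\nu_w(A_w^g)$. It follows that
\[
|Q\setminus\Gamma^g|\le|Q'|-|Q|+\sum_w\nu_w(A_w^g),
\]
and \eqref{avg} yields $\int|Q\setminus\Gamma^g|\,d\mu\le C\lambda r^{\sigma-p}$.

Finally take $u\in(Q\cap\Gamma^g)\setminus Y^g$, with $w$ and $y$ as above. The vector $\xi:=(y-u)/\lambda$ is a subgradient of $H(\cdot,w)$ at $u$. For $\nm d\le h/\sqrt m$, minimality of $u$ and Lemma \ref{lem:basic}(ii) give
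\begin{align*}
-r^2\le-\frac{\nm d^2}{2\lambda}&\le M_r(u+d,g)-M_r(u,g)-\ip{\xi,d}\\
&\le H(u+d,w)-H(u,w)-\ip{\xi,d}\le r^2.
\end{align*}
Therefore $\beta_{M(\cdot,g)}(u,h/\sqrt m)\le(p+1)r^2$ at every such $u$.
\end{proof}

\begin{theorem}\label{th:dim}
Under Assumption \ref{as}, $\dim_HE_s\le p+2-4/s$ for every $s\in(s_*,2]$.
\end{theorem}
\begin{proof}
Countably many of the neighborhoods provided by Lemma \ref{lem:red} cover all multipliers. So it suffices to bound the dimension of the set $Z$ of those $g\in B_\V(0,1)$ for which $M(\cdot,g)$ lacks an expansion of order $s$ on a subset of $Q$ of positive measure. This set is Borel by Lemma \ref{lem:basic}(i), because $\beta_{M(\cdot,g)}(u,h)$ is continuous in $(u,g)$.

Suppose $\sigma(s)<\sigma<\dim_HZ$, and take a measure $\mu$ on $Z$ from Proposition \ref{pr:dim}(i). With $h=2^{-i}$ and $r=h^{s/2}$, the bound in Proposition \ref{pr:main} is $Ch^{s(\sigma-\sigma(s))/2}$, which is summable in $i$. By the Borel--Cantelli lemma and Lemma \ref{lem:basic}(i), for $\mu$-almost every $g$ the function $M(\cdot,g)$ has an expansion of order $s$ almost everywhere in $Q$. This contradicts $\mu(Z)=1$.
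\end{proof}

The bound equals $p$ at $s=2$, and for $p=1$ it reaches $0$ at $s=4/3$. In both cases more is true.

\begin{theorem}\label{th:ae}
Under Assumption \ref{as}, for every multiplier $g$ outside a Lebesgue null subset of $\V$, the function $L_\epsilon(\cdot\,;g)$ has a Hessian almost everywhere in a neighborhood of $0$.
\end{theorem}
\begin{proof}
Again it suffices to treat $M(u,g)$ for $\nm u,\nm g<\delta$. For $z\in\R^n$ let $(u(z),v(z))$ be the proximal point of $z$ for $F$, and put $(\xi(z),w(z)):=z-(u(z),v(z))$. This is a Lipschitz parametrization of the graph of $\partial F$. The mapping
\[
T(z):=\big(u(z),\,w(z)-2v(z)\big)
\]
is Lipschitz from $\R^n$ to $\R^n$, so the set where it has no invertible derivative has a null image. Hence, for almost every $(u_0,g_0)$, the function $M$ is differentiable at $(u_0,g_0)$ and $T$ has an invertible derivative at every preimage of $(u_0,g_0)$. Fix such a pair. By Fubini's theorem it is enough to show that $M(\cdot,g_0)$ has a Hessian at $u_0$.

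Let $Z(u)$ be the set of $z$ such that $T(z)=(u,g_0)$ and $v(z)$ is a minimizer for $M(u,g_0)$. Minimizers are interior to $D$, so $Z(u)$ is nonempty. The mapping $Z$ is locally bounded and has closed graph. At $u_0$ the only minimizer is $-\nabla_gM(u_0,g_0)$, so $Z(u_0)$ is a translate of a section of one subdifferential of $F$ and is convex. Its points are isolated, and therefore $Z(u_0)=\{z_0\}$. It follows that points $z\in Z(u)$ tend to $z_0$ as $u\to u_0$, and then
\[
z-z_0=T'(z_0)^{-1}(u-u_0,0)+o(\nm{u-u_0}).
\]
The $\U$-component of $z$ is $u+\xi(z)$. So $\xi(z)=\xi(z_0)+A(u-u_0)+o(\nm{u-u_0})$ for some matrix $A$.

Suppose $M(\cdot,g_0)$ is differentiable at $u$, and let $v$ be a minimizer. Near $(u,v)$ we have $F(u',v')\ge M(u',g_0)+\nm{v'}^2+\ip{g_0,v'}$, with equality at $(u,v)$. Thus $(\nabla_uM(u,g_0),g_0+2v)\in\partial F(u,v)$, which means that $\nabla_uM(u,g_0)=\xi(z)$ for some $z\in Z(u)$. Integrating the expansion of $\xi$ along almost every ray from $u_0$, and using continuity of $M$, we obtain the Hessian.
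\end{proof}

\begin{theorem}\label{th:43}
Suppose Assumption \ref{as} holds and $\dim\V=1$. For every multiplier $g$, the function $L_\epsilon(\cdot\,;g)$ has an expansion of order $4/3$ almost everywhere in a neighborhood of $0$.
\end{theorem}
\begin{proof}
We normalize so that $g=0$, and omit $g$ from $M$ and $K$.

\emph{Step 1: $M$ is close to concave functions.} The function $\Psi(u):=\int_{-3}^3H(u,w)\,dw$ is convex. Let $u'=\sum\alpha_iu_i$ be a convex combination of points of a ball $B(u,h)$ with $h\le\frac12$. Put $t:=\sum\alpha_iM(u_i)-M(u')\le1$, and suppose $t>0$. Let $v$ be a minimizer for $M(u')$. By \eqref{dual}, the nonnegative quantity $\sum\alpha_iH(u_i,w)-H(u',w)$ is at least $3t/4$ when $|w-2v|\le\sqrt t$. Integrating in $w$ gives
\[
t^{3/2}\le\sum\alpha_i\Psi(u_i)-\Psi(u').
\]
For almost every $u$ the function $\Psi$ has a Hessian at $u$, and then the right side is $O(h^2)$. At such a point the least concave majorant $\hat M_h$ of $M$ on $B(u,h)$ satisfies
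\begin{equation}\label{concave}
0\le\hat M_h-M\le O(h^{4/3})\quad\text{on }B(u,h).
\end{equation}

\emph{Step 2: counting peaks on a line.} Fix a line $u^0+\R e_i$ and write $\varphi(x):=M(u^0+xe_i)$. For $r\in\{1,\frac12,\frac14,\dots\}$ put $h:=r^{3/2}$ and
\[
Y_r:=\{x\in[-1,1]:2\varphi(x)-\varphi(x+h)-\varphi(x-h)\ge4r^2\}.
\]
Choose a maximal disjoint family of intervals $[x-h,x+h]$ with $x\in Y_r$. It has at least $|Y_r|/(4h)$ members. Let $n_r(\xi)$ count the members over which the slope of the chord of $\varphi$ is within $r^2/h$ of $\xi$. Then $n_r$ vanishes outside $[-2,2]$, and
\begin{equation}\label{count}
\int n_r(\xi)\,d\xi\ge\frac{2r^2}h\cdot\frac{|Y_r|}{4h}=\frac{|Y_r|}{2r}.
\end{equation}

Fix $\xi$ and put
\[
\varphi_\xi(x):=\varphi(x)-\xi x,\quad k(x,w):=K(u^0+xe_i,w)-\xi x,\quad\psi(w):=\min_{|x|\le2}k(x,w).
\]
Let $c_1<\dots<c_n$ be the centers of the $n=n_r(\xi)$ counted intervals. The value $\varphi_\xi(c_j)$ exceeds both $\varphi_\xi(c_j\pm h)$ by at least $r^2$. So if $b_j$ is the minimum of $\varphi_\xi$ on $[c_j,c_{j+1}]$, then $\varphi_\xi\ge b_j+r^2$ at both ends of that interval. For $j<n$ define
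\[
\psi_j(w):=\min_{c_j\le x\le c_{j+1}}k(x,w),\qquad O_j:=\{w:\psi_j(w)<b_j+r^2\}.
\]
For $w\in O_j$, the convex function $k(\cdot,w)\ge\varphi_\xi$ is smaller somewhere inside $[c_j,c_{j+1}]$ than at both ends. All its minimizers therefore lie in $(c_j,c_{j+1})$. Hence the open sets $O_j$ are disjoint, and $\psi=\psi_j$ on $O_j$.

The function $\psi_j$ has minimum $b_j$ and tends to infinity, so $\int_{O_j}|\psi'|\ge r^2$. Also $\psi_j(w)-w^2/4$ is concave. At its points of differentiability this gives
\[
b_j\le\psi_j\big(w-2\psi_j'(w)\big)\le\psi_j(w)-\psi_j'(w)^2,
\]
so $|\psi'|\le r$ almost everywhere on $O_j$. Consequently
\[
r\,n_r(\xi)\le r+\int_{\{|\psi'|\le r\}}\frac{|\psi'|}r.
\]
The function $\psi$ does not depend on $r$, and $\{|\psi'|\le1\}\subset[-3,3]$ because $\psi(w)-w^2/4$ is $\frac12$-Lipschitz. At each $w$ the integrands add up over $r$ to at most $2$. Thus $\sum_rr\,n_r(\xi)\le14$, and \eqref{count} gives $\sum_r|Y_r|<\infty$.

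\emph{Step 3.} By Step 2, the Borel--Cantelli lemma and Fubini's theorem, almost every $u\in Q$ satisfies $-\Delta_hM(u)\le4mh^{4/3}$ for all small $h$ in our geometric sequence. With \eqref{concave} we get $-\Delta_h\hat M_h(u)=O(h^{4/3})$. Lemma \ref{lem:basic}(ii), applied to $-\hat M_h$, then gives $\beta_M(u,h/\sqrt m)=O(h^{4/3})$. Lemma \ref{lem:basic}(i) completes the proof.
\end{proof}

\section{Sharpness}
We now construct the extremal functions. We first write down the desired U-Lagrangians as sums of sawtooth functions. To each tooth we attach a point of $\V$, in such a way that the squared distances between these points compensate for the nonconvexity of the sawtooth. The function $f$ is then obtained from a convex hull.

Let $q:=\min\{p,2\}$, so that $s_*=4/(2+q)$. We regard $\R^q$ as the span of the first $q$ coordinate vectors of $\R^p$.

\begin{lemma}\label{lem:code}
Let $\ell\ge1$ be an integer and $N:=2^{q\ell}$. There is an $N$-periodic sequence $z(j)\in\Z^q$, $j\ge0$, with the following properties.

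(i) $z(0)=0$ and $\nm{z(j)}\le2\ell2^\ell$ for all $j$.

(ii) $|j-j'|\le4\nm{z(j)-z(j')}^2$ whenever $|j-j'|\le N/2$.

(iii) Call $j$ \emph{good} if $\nm{z(j')-z(j)}\le3\ell^3|j'-j|$ for all $j'\ge0$. Then $0$ is good, and at most $2N/\ell$ indices in each period $[nN,(n+1)N)$ are not good.
\end{lemma}
\begin{proof}
Let $d_i(j)\in\{0,1\}^q$ be the $i$th digit of $j$ in base $2^q$, written as a vector of bits. Put
\[
z(j):=\sum_{i=0}^{\ell-1}(i+1)2^id_i(j).
\]
Property (i) is clear. Suppose $j\not\equiv j'$ modulo $N$, and let $i<\ell$ be the highest position at which the digits of their residues differ. Since $\sum_{l<i}(l+1)2^l\le i2^i$, we have
\[
2^i\le\nm{z(j)-z(j')}\le3\ell2^i.
\]
The residues differ by less than $2^{q(i+1)}\le4^{i+1}$. If $|j-j'|\le N/2$, they differ by at least $|j-j'|$. This proves (ii).

The indices $j$ and $j'$ lie in different blocks $[nb,(n+1)b)$ of length $b:=2^{qi}$. If they violate the inequality in (iii), then $|j-j'|<b/\ell^2$. This is impossible for $j=0$. For each of the $\ell$ values of $i$, it can happen for at most $2b/\ell^2$ indices $j$ in each block. This proves (iii).
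\end{proof}

Fix $s\in[s_*,2]$. For $k\ge1$ let
\[
s_k:=s-\frac{s-s_*}{k+1}\ \text{ if }s>s_*,\qquad s_k:=s_*+\frac{2-s_*}{k+1}\ \text{ if }s=s_*.
\]
Then $\kappa_k:=4/s_k-2$ lies in $(0,q)$ and tends to $\kappa:=4/s-2$. Given an integer $\ell_k$, define
\begin{gather*}
\theta_k:=2^{-k-9},\quad N_k:=2^{q\ell_k},\quad r_k:=N_k^{-1/\kappa_k},\quad h_k:=\frac{r_k}{\sqrt{N_k}},\quad P_k:=N_kh_k,\\
a_k:=\theta_kP_k,\quad R_k:=2\ell_k2^{\ell_k}r_k,\quad\delta_k:=\ell_kR_k,\quad\tau_k:=\frac{\theta_kr_k}{12\ell_k^3}.
\end{gather*}
The $k$th sawtooth will have teeth of width $h_k$ and slope $a_k$. The points of $\V$ attached to the teeth will have norm at most $R_k$ and will repeat with period $P_k$. Note that
\[
P_kh_k=r_k^2=h_k^{s_k},\qquad h_k\le r_k\le P_k\le R_k\le\delta_k,\qquad h_k\le2^{-\ell_k}.
\]
For fixed $k$ and $\ell_k\to\infty$, we have $\delta_k\to0$ and $\log\delta_k/\log\tau_k\to1-\kappa_k/q$. We can therefore choose $\ell_k\ge4^{k+2}$ inductively so that
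\begin{equation}\label{choice}
\delta_1\le2^{-5},\qquad\delta_{k+1}\le(\theta_kh_k\tau_k)^{k+1},\qquad\Big|\frac{\log\delta_k}{\log\tau_k}-1+\frac{\kappa_k}q\Big|\le\frac1k.
\end{equation}
In particular $\delta_{k+1}\le\delta_k/4$ and $h_{k+1}\le\theta_kh_k$, and
\begin{equation}\label{sums}
\sum_{l>k}R_l\le\frac{\theta_kr_k^2}{16},\qquad\sum_k2^kR_k\le\frac14,\qquad\sum_k\frac{2^k}{\ell_k}\le\frac1{16}.
\end{equation}
Our multipliers form the compact set $G:=G_0^q\times B_{\R^{p-q}}(0,\frac14)$, where
\[
G_0:=\{t\in[-\tau_1,\tau_1]:\dist(t,\delta_k\Z)\le\tau_k\text{ for all }k\}.
\]
We have $0\in G\subset B(0,\frac12)$. For $g\in G$, let $[g]_k\in\delta_k\Z^q$ be obtained by rounding the first $q$ coordinates of $g$ to the nearest multiples of $\delta_k$.

\begin{lemma}\label{lem:G}
We have $\dim_HG\ge\sigma(s)$. Moreover $\nm{[g]_k-[g']_k}\le4\nm{g-g'}^2/\delta_k$ for all $g,g'\in G$.
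\end{lemma}
\begin{proof}
An interval of length $2\tau_{k-1}$ contains at least $n_k:=\lfloor\tau_{k-1}/\delta_k\rfloor\ge2$ intervals of length $2\tau_k$ centered in $\delta_k\Z$. They are separated by gaps of length at least $\gamma_k:=\delta_k/2$. We have $n_{k+1}\gamma_{k+1}\ge\tau_k/4$, and $\log n_k\sim\log(1/\delta_k)$ because $\tau_{k-1}\ge\delta_k^{1/k}$. Proposition \ref{pr:dim}(iii) and \eqref{choice} give $\dim_HG_0\ge1-\kappa/q$. Hence $\dim_HG\ge p-\kappa=\sigma(s)$.

Since $4\tau_k\le\delta_k$, each coordinate of $[g]_k-[g']_k$ is in absolute value at most twice the corresponding coordinate of $g-g'$. The second claim follows, because $\nm{[g]_k-[g']_k}$ is either $0$ or at least $\delta_k$.
\end{proof}

Let $z_k$ be the sequence of Lemma \ref{lem:code} for $\ell=\ell_k$. For $j\ge0$, $x\ge0$ and $g\in G$ put
\begin{gather*}
y_{k,j}:=2^{-k}+jh_k,\qquad\zeta_{k,j}:=r_kz_k(j),\qquad b_{k,j}(g):=\ip{[g]_k-g,\zeta_{k,j}},\\
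S_k(x,g):=\min_{j\ge0}\{a_k|x-y_{k,j}|+b_{k,j}(g)\},\qquad\Lambda(x,g):=-\frac x2\nm g^2+\sum_kS_k(x,g).
\end{gather*}
The component of $[g]_k-g$ in $\R^q$ has norm at most $2\tau_k$. By the choice of $\tau_k$,
\begin{equation}\label{offsets}
|b_{k,j}|\le\frac{a_kP_k}{32},\qquad|b_{k,j'}-b_{k,j}|\le\frac{a_k}2|y_{k,j'}-y_{k,j}|\ \text{ if $j$ is good}.
\end{equation}
We call $j$ \emph{$k$-admissible} for $x$ if either $x\le2^{-k}$ and $j=0$, or $x>2^{-k}$ and $|x-y_{k,j}|\le P_k/8$. The minimum defining $S_k$ is attained at a $k$-admissible index. For $x\le2^{-k}$ this holds because $0$ is good. For $x>2^{-k}$, \eqref{offsets} shows that a minimizer has $|x-y_{k,j}|\le h_k/2+P_k/16$. It follows that $|S_k|\le R_k$. Since $S_k$ is $a_k$-Lipschitz in $x$, the function $\Lambda(\cdot,g)$ is $1$-Lipschitz.

\begin{lemma}\label{lem:rough}
For almost every $x\in(0,1)$ the following holds. For every $g\in G$ and every $t\in[s,2]$ with $t>s_*$, the function $\Lambda(\cdot,g)$ has no expansion of order $t$ at $x$.
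\end{lemma}
\begin{proof}
For $x>2^{-k}$, let $I_k=[y_{k,j},y_{k,j+1}]$ be an interval containing $x$. By Lemma \ref{lem:code}(iii), the points $x\in(0,1)$ for which $j$ or $j+1$ is not good have measure $O(1/\ell_k)$. The points for which $I_k$ contains some $y_{l,i}$ with $l<k$ have measure $O(h_k/h_{k-1})$. Both bounds are summable. So for almost every $x$, neither event occurs when $k$ is large. Fix such $x$ and $k$.

For a function $\varphi$, let $D_k\varphi$ be twice its value at the midpoint of $I_k$ minus its values at the two ends. By \eqref{offsets}, only the indices $j$ and $j+1$ matter for $S_k$ on $I_k$, and
\[
D_kS_k=a_kh_k-|b_{k,j}-b_{k,j+1}|\ge\tfrac12a_kh_k=\tfrac12\theta_kr_k^2.
\]
For $l<k$ the function $S_l$ is a minimum of affine functions on $I_k$, so $D_kS_l\ge0$. By \eqref{sums}, $\sum_{l>k}|D_kS_l|\le\frac14\theta_kr_k^2$. Hence $D_k\Lambda\ge\frac14\theta_kh_k^{s_k}$.

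An expansion of order $t$ at $x$ would give $D_k\Lambda=O(h_k^t)$. However, $t-s_k\ge c/k$ for some $c>0$ and all large $k$. Therefore $\theta_kh_k^{s_k-t}\ge2^{-k-9+c\ell_k/k}\to\infty$.
\end{proof}

It remains to realize the functions $\Lambda(\cdot,g)$, for all $g\in G$, by a single $f$. A \emph{state} is a triple $(x,g,(j_k)_{k\ge1})$ with $x\in[0,1]$, $g\in G$, and $j_k$ a $k$-admissible index for $x$. For a state we write $y_k:=y_{k,j_k}$, $\zeta_k:=\zeta_{k,j_k}$ and $\zeta:=\sum_k\zeta_k$. Its \emph{position} $X$ and its \emph{cost} $\Omega$ are given by
\[
v:=xg+\zeta,\qquad X:=(x,v),\qquad\Omega:=\frac x2\nm g^2+\sum_k\big(a_k|x-y_k|+\ip{[g]_k,\zeta_k}\big).
\]
Since $\zeta_k=0$ for $x\le2^{-k}$, we have $\nm{\zeta_k}\le2^kR_kx$. By \eqref{sums}, $\sum_k\nm{\zeta_k}\le x/4$ and $\nm v\le x$. A \emph{random state} is a random variable whose values are finitely many states. For a random vector $Y$ we write $\Var Y:=\Ex\nm{Y-\Ex Y}^2$.

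\begin{lemma}\label{lem:jensen}
For every random state and every $\hat g\in G$,
\[
\Lambda(\Ex x,\hat g)\le\Ex\big[\Omega-\ip{\hat g,v}\big]+\tfrac14\Var X.
\]
For every $x\in[0,1]$ there is a state with first entry $x$ and $\Omega-\ip{\hat g,v}=\Lambda(x,\hat g)$.
\end{lemma}
\begin{proof}
We first show that any two states satisfy, for every $k$,
\begin{equation}\label{pair}
P_k|y_k-y_k'|\le16\big(|x-x'|^2+\nm{\zeta-\zeta'}^2\big).
\end{equation}
Admissibility gives $|\max\{x,2^{-k}\}-y_k|\le P_k/8$. So if $|y_k-y_k'|>P_k/2$, then $|x-x'|\ge|y_k-y_k'|/2$, and \eqref{pair} follows. If $0<|y_k-y_k'|\le P_k/2$, Lemma \ref{lem:code}(ii) gives
\[
P_k|y_k-y_k'|=r_k^2|j_k-j_k'|\le4\nm{\zeta_k-\zeta_k'}^2.
\]
Let $l\le k$ be the first index with $\zeta_l\ne\zeta_l'$. Then $\nm{\zeta_l-\zeta_l'}\ge r_l$, while $\sum_{i>l}\nm{\zeta_i-\zeta_i'}\le r_l/2$ by \eqref{sums}. Hence $\nm{\zeta_k-\zeta_k'}\le\nm{\zeta_l-\zeta_l'}\le2\nm{\zeta-\zeta'}$, and \eqref{pair} follows again.

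Next put $\Sigma:=-\frac x2\nm{\hat g}^2+\sum_k\big(a_k|x-y_k|+b_{k,j_k}(\hat g)\big)$. Expanding the definitions gives
\[
\Omega-\ip{\hat g,v}=\Sigma+\frac x2\nm{g-\hat g}^2+\sum_k\ip{[g]_k-[\hat g]_k,\zeta_k}.
\]
Taking $g=\hat g$ and minimizing indices $j_k$ proves the second assertion. By Lemma \ref{lem:G} and \eqref{sums}, the last sum has absolute value at most $4x\nm{g-\hat g}^2\sum_k2^k/\ell_k\le\frac x4\nm{g-\hat g}^2$. Thus
\begin{equation}\label{gain}
\Omega-\ip{\hat g,v}\ge\Sigma+\tfrac14x\nm{g-\hat g}^2.
\end{equation}

Now let the state be random, and let primes denote an independent copy. We have
\[
\Ex|\Ex x-y_k|\le|\Ex x-\Ex y_k|+\Ex|y_k-\Ex y_k|\le\Ex|x-y_k|+\Ex|y_k-y_k'|.
\]
Use $j_k$ as a competitor in the minimum defining $S_k(\Ex x,\hat g)$, take expectations, and sum over $k$. By \eqref{pair} and $\sum_k\theta_k=2^{-9}$,
\[
\Lambda(\Ex x,\hat g)\le\Ex\Sigma+\sum_ka_k\Ex|y_k-y_k'|\le\Ex\Sigma+\tfrac1{16}(\Var x+\Var\zeta).
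\]
Finally $\zeta=v-x\hat g-x(g-\hat g)$, with $\nm{\hat g}\le\frac12$ and $x^2\le x$. Therefore
\[
\Var x+\Var\zeta\le3\Var X+3\,\Ex\big[x\nm{g-\hat g}^2\big].
\]
Combining the last two displays with \eqref{gain} proves the first assertion.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $m,p\ge1$ and $s\in[s_*,2]$. There are a function $f\colon\R^m\times\R^p\to\R$ and a compact set $G\subset\R^p$, with $0\in G$ and $\dim_HG=p+2-4/s$, such that the following hold.

(i) The function $f(u,v)+\frac14\nm v^2$ is convex, and $\bar x=0$ is a local minimizer of $f$ with quadratic growth.

(ii) Assumption \ref{as} holds with $\epsilon=1$, the subspaces at $\bar x$ are $\U=\R^m$ and $\V=\R^p$, and every $g\in G$ is a multiplier.

(iii) For almost every $u\in B_\U(0,1)$, every $g\in G$ and every $t\in[s,2]$ with $t>s_*$, the function $L_1(\cdot\,;g)$ has no expansion of order $t$ at $u$.

\noindent In particular, the bound of Theorem \ref{th:dim} is attained for every $s\in(s_*,2]$, and the exponent $4/3$ in Theorem \ref{th:43} cannot be increased.
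\end{theorem}
\begin{proof}
For $Y\in\R\times\R^p$ define
\[
\Phi(Y):=\inf\Big\{\Ex\big[\Omega+\tfrac14\nm X^2\big]+4\nm{Y-\Ex X}\Big\},
\]
where the infimum is over all random states. Put $c_0:=\sum_k2^{-k}a_k$. For every state we have $|x-y_k|\ge2^{-k}-x$, $\nm{[g]_k}\le1$ and $\sum_k\nm{\zeta_k}\le x/4$. Hence $\Omega\ge c_0-x\ge c_0-3x+2\nm v$. The last expression is a convex $4$-Lipschitz function of $(x,v)$, so
\begin{equation}\label{low}
\Phi(x,v)\ge c_0-3x+2\nm v\quad\text{for all }(x,v).
\end{equation}
Thus $\Phi$ is finite and $4$-Lipschitz. It is convex, because a mixture of two random states is a random state. The state with $x=0$ and $g=0$ shows that $\Phi(0,0)=c_0$. Define
\[
f(u,v):=\Phi(\nm u^2,v)+4\nm u^2-\tfrac14\nm v^2.
\]

(i) The function $\Phi(x,v)+4x$ is convex, and it is nondecreasing in $x$. Hence $f+\frac14\nm v^2$ is convex. By \eqref{low},
\begin{equation}\label{fgrowth}
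f(u,v)-f(0,0)\ge\nm u^2+2\nm v-\tfrac14\nm v^2,
\end{equation}
which gives quadratic growth.

(ii) By (i), inequality \eqref{prox} holds everywhere with $\rho=\frac12$, so we may take $\bar\epsilon=2$ and $\epsilon=1$. From \eqref{fgrowth} we get $\{0\}\times B(0,2)\subset\partial f(0)$. From $f(u,0)\le f(0,0)+8\nm u^2$ and \eqref{prox} we get $\partial f(0)\subset\{0\}\times\R^p$. Since $G\subset B(0,\frac12)$, this proves (ii).

(iii) Fix $\hat g\in G$. The function
\[
\Theta(x,v):=\Lambda(x,\hat g)+\ip{\hat g,v}+\tfrac14(x^2+\nm v^2)
\]
is $4$-Lipschitz on the convex set $[0,1]\times B(0,1)$, which contains the position of every state. The first assertion of Lemma \ref{lem:jensen} says that $\Ex[\Omega+\frac14\nm X^2]\ge\Theta(\Ex X)$. Hence $\Phi\ge\Theta$ on this set. By the second assertion, for each $x\in[0,1]$ equality holds at some $v\in B(0,1)$. Consequently
\begin{equation}\label{formula}
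L_1(u;\hat g)=\Lambda(\nm u^2,\hat g)+4\nm u^2+\tfrac14\nm u^4\quad\text{for }\nm u\le1.
\end{equation}
Suppose $L_1(\cdot\,;\hat g)$ has an expansion of order $t\le2$ at a point $u$ with $0<\nm u<1$. Composing with the smooth curve $x\mapsto\sqrt x\,u/\nm u$ gives an expansion of order $t$ for $\Lambda(\cdot,\hat g)$ at $\nm u^2$. So (iii) follows from Lemma \ref{lem:rough} and polar coordinates.

By (iii), $G\subset E_t$ for each $t$ allowed there. Theorem \ref{th:dim} gives $\dim_HG\le\sigma(t)$ for these $t$, and hence $\dim_HG\le\sigma(s)$. Lemma \ref{lem:G} gives the reverse inequality.
\end{proof}

\begin{remark}
The epigraph of $f$ is the image of a closed convex set under a quadratic diffeomorphism, so $f$ is also properly prox-regular in the sense of \cite{LEL}. Formula \eqref{formula} shows that $L_1(\cdot\,;g)$ is strictly differentiable at the origin for $g\in G$, in agreement with \cite[Theorem 4]{LEL}. At almost every nearby point it has no Hessian.
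\end{remark}

\begin{remark}
Theorems \ref{th:ae} and \ref{th:43} show that $E_s$ has zero $\sigma(s)$-dimensional Hausdorff measure when $s=2$, and when $p=1$ and $s=4/3$. We have not determined whether this remains true for $s_*<s<2$.
\end{remark}

\end{document}
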